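\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Speed--Space Tradeoff for Online Packet Forwarding\\ in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much buffer space an online protocol needs to forward packets along prescribed routes without loss. We place no restriction on the injection pattern. Instead, we compare the protocol with the best offline schedule for the same pattern, and give the protocol links that are $s$ times faster. For every fixed non-integer $s>1$, we show that the optimal competitive ratio over directed networks with $m$ edges is $m^{1/\floor{s}}$, up to polylogarithmic factors. A deterministic centralized protocol attains this ratio on every network. The lower bound holds for randomized centralized protocols, and its adversary is locally bursty in the sense of Rosenbaum. We also show that speed $\Theta(\log m/\log\log m)$ is necessary and sufficient for a polylogarithmic ratio with no additive term.

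The same protocol gives bounds in the classical adversarial queueing model. For fixed $k$ and $\rho<1/k$, it uses space $O(m^{1/k}(\sigma+\log m)\log m)$ at unit speed against every $(\rho,\sigma)$-bounded adversary on every network. Miller, Patt-Shamir, and Rosenbaum established the exponent $1/k$ for paths and left general topologies open. Finally, we show that local protocols cannot match our competitive bounds in general. At every fixed speed, there are trees on which they need space $\Omega(m^{1/5})$ for patterns that an offline schedule handles with space $2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network that never drops packets must store each of them from injection until delivery. When routes are given, a forwarding protocol decides only when each packet moves, and hence where it waits. These decisions determine how large the buffers must be. A network designer can also buy faster links, and would like to know how much memory this saves.

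The usual setting for such questions is the adversarial queueing model of Borodin et al.~\cite{BKRSW}, in which the demand for each edge has rate at most $\rho$ and burstiness at most $\sigma$. Single-destination trees with $n$ nodes are well understood. For $\rho\le1$ and constant $\sigma$, centralized protocols need $O(1)$ space~\cite{MP} and local protocols need $\Theta(\log n)$~\cite{DLNO,PR}. For a path with many destinations, Miller, Patt-Shamir, and Rosenbaum~\cite{MPR} showed that the requirement is $\Theta(n^{1/k})$ at every fixed rate $1/(k+1)<\rho\le1/k$. They posed the extension to general topologies as an open problem.

Rosenbaum~\cite{Ros} pointed out that two injection patterns with the same $\rho$ and $\sigma$ can have very different space requirements. To tell them apart he introduced \emph{locally bursty} adversaries, which have a separate burst allowance at each injection site. He showed that on single-destination trees a local protocol handles such adversaries with $O(\log n)$ space when the parameters are constant, and that no centralized protocol does asymptotically better. His work raises a broader question. \emph{Can an online protocol, on any network, use little more space than the injection pattern at hand actually requires?}

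This is a question of competitive analysis. For $n$ queues that share a single link, the best ratio for the maximum queue length is $\Theta(\log n)$~\cite{BFLN,FK}. For general networks, the closest work we know is that of Awerbuch, Azar, and Fiat~\cite{AAF}. They reduce online packet routing to circuit routing in a space-time graph, at the price of a logarithmic increase in bandwidth. A separate literature fixes the buffers, allows drops, and maximizes throughput (see~\cite{EM} and its references). These results do not say what a constant increase in bandwidth is worth in a lossless network.

\subsection{Our Contributions}

Let $\OPT(A)$ be the least buffer size with which an offline schedule can handle the pattern $A$ at unit speed. We show that for every fixed non-integer speed $s>1$, the optimal competitive ratio against $\OPT$ over networks with $m$ edges lies between
\[
\Omega\big((m/\log m)^{1/\floor{s}}\big)\qquad\text{and}\qquad O\big(m^{1/\floor{s}}\log^2 m\big).
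\]
Thus the exponent is a step function of the speed. Up to logarithms, the ratio is $m$ at speeds $1.01$ and $1.99$, and it is $\sqrt m$ at speeds $2.01$ and $2.99$.

For the upper bound we introduce \dft{storable} adversaries (Definition~\ref{dfn:storable}). A locally bursty adversary may exceed the rate by an allowance at each source. A storable adversary may exceed it by whatever can be left in buffers anywhere along the routes. This class contains every pattern with small $\OPT$, the $(\rho,\sigma)$-bounded patterns, and the discretized flows of~\cite{Ros}. Theorem~\ref{thm:ub} gives a deterministic centralized protocol for the whole class. In particular, it extends the exponent of~\cite{MPR} from paths to all networks, for every fixed rate $\rho<1$ that is not the reciprocal of an integer (Corollary~\ref{cor:aqt}).

The lower bound (Theorem~\ref{thm:lb}) applies to randomized centralized protocols. It uses one network for all values of $\OPT$, so no additive term can circumvent it. A second construction, in Appendix~\ref{sec:large}, treats speeds that grow with $m$. With Theorem~\ref{thm:ub}, it shows that the speed needed for a polylogarithmic ratio is $\Theta(\log m/\log\log m)$.

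Finally, we consider protocols in which a node sees only its distance-$d$ neighborhood in each round. On a network of diameter $\Delta$, our protocol can be run in this way with $O(\Delta/d)$ extra space, if control messages are unrestricted (Corollary~\ref{cor:local}). Theorem~\ref{thm:local} shows that at every speed there are trees on which such protocols need space $\Omega(\Delta/d)$ although $\OPT\le2$. For fixed speed and fixed $d$, this is $\Omega(m^{1/5})$.

\subsection{Discussion of Our Results}

Our protocol moves a packet in $k$ legs, on $k$ geometrically increasing time scales, and each scale consumes slightly more than one unit of speed. Spending one share of bandwidth per level of a hierarchy is the idea behind the path algorithm of~\cite{MPR}. That hierarchy partitions the path, whereas ours partitions time and so needs no structure in the graph. We choose the stopping points by exponential prices, following Aspnes et al.~\cite{AAFPW}. Andrews et al.~\cite{AFGZ} showed that such prices lose only a factor $1+\varepsilon$ in rate when load is averaged over many intervals, and we apply this on all scales at once. The legs are executed by the random delay method~\cite{LMR,AAFLLK}.

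The lower bound of~\cite{MPR} also uses $k+1$ traffic classes on separated scales, but its patterns are hard even offline. We need patterns that are easy offline. We therefore build \emph{gates} that $k+1$ classes can cross simultaneously, provided each class sends the right packets at that moment. We then shuffle the traffic repeatedly, so that an online protocol almost never has the right packets at hand.

Several questions remain. At an integer speed $s\ge2$ we know only that the exponent lies between $1/s$ and $1/(s-1)$, and we give no competitive upper bound at speed $1$. Theorems~\ref{thm:local} and~\ref{thm:large} use patterns with $\OPT\le 2$, so they concern ratios with no additive term. Our lower bound networks are built for the purpose, and particular topologies may admit better ratios.

\section{Model and Preliminaries}

A network is a directed graph $G=(V,E)$ with $m\ge2$ edges. Parallel edges are allowed. Each edge has a buffer at its tail, which we identify with the edge. Time proceeds in rounds $0,1,2,\dots$, each made of an injection step and then a forwarding step. A \dft{packet} $p$ has an injection round and a route, which is a directed path with $\abs p\ge1$ edges. Its \dft{position} is the number of edges it has crossed. At position $x<\abs p$ it occupies the buffer of edge number $x+1$ of its route, and at position $\abs p$ it is delivered. An \dft{adversary}, or \dft{injection pattern}, is a multiset of packets with finitely many in each round.

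The \dft{load} $L^t(e)$ is the number of packets in buffer $e$ between the two steps of round $t$. It includes packets that have not yet left their source. The \dft{space} of an execution is $\sup_{t,e}L^t(e)$.

At \dft{speed} $s\ge1$, an edge can forward $\floor{s(t+1)}-\floor{st}$ packets in round $t$. Its capacity over $h$ consecutive rounds therefore differs from $sh$ by less than $1$, and is at most $\ceil s h$. At any speed, a packet crosses at most one edge per round.

We write $\OPT(A)$ for the least space of any speed-$1$ execution on $A$. An \dft{online} protocol knows the network and the injections so far. It is \dft{$\alpha$-competitive} if its space, or its expected space if it is randomized, is at most $\alpha\cdot\OPT(A)$ for every $A$. Protocols are centralized unless we say otherwise. In a \dft{$d$-local} protocol each node controls its own buffers, and before each forwarding step it learns the states of the nodes within undirected distance $d$. The nodes know the network, and may have unbounded memory and shared randomness.

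\subsection{Storable Adversaries}

For an interval $T$ of rounds and a set $S\subseteq E$, let $N_S^T(e)$ count the packets that are injected into $S$ during $T$ and whose routes contain $e$. An adversary is \dft{$(\rho,\sigma)$-bounded}~\cite{BKRSW} if $N_E^T(e)\le\rho\abs T+\sigma$ for all $T$ and $e$. It is \dft{locally $(\rho,\sigma,B)$-bounded}~\cite{Ros}, for an integer $B$, if
\[
N_S^T(e)\le\rho\abs T+\sigma+B\abs S\qquad\text{for all $S$, $T$, and $e$.}
\]

\begin{dfn}
\label{dfn:storable}
An adversary is \dft{$(\rho,B)$-storable} if, for every finite interval $T$, each packet $p$ injected during $T$ can be assigned a position $y(p)\in\{0,\dots,\abs p\}$ so that for every edge $e$:
\begin{enumerate}
\item at most $\rho\abs T+B$ of these packets have $e$ among their first $y(p)$ edges, and
\item at most $B$ of these packets occupy buffer $e$ at position $y(p)$.
\end{enumerate}
We call $y$ a \dft{placement} for $T$. Placements for different intervals need not be related.
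\end{dfn}

Storability is preserved when packets are deleted, when time is shifted, and when $B$ is increased.

\begin{prop}
\label{prop:storable}
Let $A$ be an adversary.
\begin{enumerate}
\item If $\OPT(A)\le B$, then $A$ is $(1,B)$-storable.
\item If $A$ is $(\rho,\sigma)$-bounded, then it is $(\rho,\sigma)$-storable.
\item Suppose $A$ is locally $(\rho,\sigma,B)$-bounded, and the routes that begin at any one edge are prefixes of at most $\kappa$ paths. Then $A$ is $(\rho,\sigma+\kappa B)$-storable.
\end{enumerate}
\end{prop}
\begin{proof}
For (1), let $y(p)$ be the position of $p$ at the end of $T$ in an optimal execution. For (2), let $y(p)=\abs p$.

For (3), split the packets injected at each source during $T$ into at most $\kappa$ groups with nested routes. In each group set $y(p)=0$ for the $B$ packets with the longest routes, or for all packets if there are fewer. Set $y(p)=\abs p$ for the others. Fix $e$, and let $S$ be the set of sources from which some packet is moved across $e$. Each source in $S$ retains at least $B$ packets whose routes contain $e$. So at most $N_S^T(e)-B\abs S\le\rho\abs T+\sigma$ packets are moved across $e$.
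\end{proof}

\subsection{Flows}

In~\cite{Ros}, a flow $\phi$ has a route, a nondecreasing arrival curve $a_\phi$, and a burst parameter $b_\phi\ge 0$. A family of flows has \dft{locally dependent rate} $\rho$ and global burst $\sigma$ if
\begin{equation}
\label{eqn:flows}
\sum_{\phi\in\Psi}\big(a_\phi(t')-a_\phi(t)-b_\phi\big)\le\rho(t'-t)+\sigma
\end{equation}
for all $t<t'$ and every set $\Psi$ of flows that share an edge. Its \dft{discretization} injects $\floor{a_\phi(t)}-\floor{a_\phi(t-1)}$ packets of $\phi$ in round $t$. Let $\beta(e)$ be the sum of $1+b_\phi$ over the flows that begin at $e$. This is the local burst parameter that~\cite{Ros} obtains for the discretization.

\begin{prop}
\label{prop:flows}
On any network, if $\beta(e)\le B$ for all $e$, then the discretization is $(\rho,\sigma+2B)$-storable.
\end{prop}
\begin{proof}
During $T=[t_0,t_1]$, flow $\phi$ injects at most $a_\phi(t_1)-a_\phi(t_0-1)+1$ packets. Leave $\ceil{1+b_\phi}$ of them at the source, or all of them if there are fewer, and deliver the rest. A source retains at most $2B$ packets. To bound the number that cross $e$, apply~(\ref{eqn:flows}) to the flows through $e$ that have a delivered packet.
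\end{proof}

\section{Upper Bound}
\label{sec:ub}

\begin{thm}
\label{thm:ub}
Fix $0<\varepsilon\le1$. Let $G$ be any network, let $1\le k\le\log_2m$ be an integer, let $0<\rho\le1$, and let the speed satisfy $s\ge(1+\varepsilon)k\rho$. There is a deterministic centralized online protocol that, against every $(\rho,B)$-storable adversary, delivers every packet and has
\[
\sup_{t,e}L^t(e)=O\big(k^2\,m^{1/k}\,(B+\log m)\log m\big).
\]
The hidden constant depends only on $\varepsilon$, and the protocol does not need to know $B$.
\end{thm}

We assume that $B$ is known until the end of the proof. Put $\eta=\varepsilon/20$ and $q=\ceil{m^{1/k}}$, so that $q\ge2$ and $m\le q^k\le m^2$. Choose an integer $K=O(\log m)$ with
\begin{equation}
\label{eqn:K}
K\ge3\eta^{-2}\ln(2Km^4/\eta^2).
\end{equation}
By increasing $B$, we may assume $B\ge K$. We group the rounds into \dft{frames} of $F=\ceil{2B/(\eta\rho)}$ rounds and put $u=\rho F$. Then
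\[
2B\le\eta u,\qquad u\ge K,\qquad u=O(B).
\]
For $1\le j\le k$, we partition time into \dft{$j$-blocks} of $q^j$ frames, and into \dft{$j$-windows} of $\tau_j=Kq^j$ frames. A $j$-window consists of $K$ $j$-blocks. Blocks of different levels are nested, and so are windows.

\subsection{Plans}

\begin{dfn}
A \dft{plan} for a packet $p$ is a sequence of positions $0=x_0\le x_1\le\dots\le x_k=\abs p$ with $x_j\le q^j$ for all $j$. Its \dft{$j$th leg} consists of the edges between positions $x_{j-1}$ and $x_j$.
\end{dfn}

A plan uses two kinds of \dft{resources}. Each resource $r$ has a level $j$ and a budget $b_r\ge1$.
\begin{itemize}
\item For $1\le j\le k$, the plan uses $\mathrm{link}(j,e)$ if its $j$th leg contains $e$. The budget is $(1+\eta)uq^j$.
\item For $1\le j<k$, the plan uses $\mathrm{stop}(j,e)$ if $p$ occupies buffer $e$ at position $x_j$. The budget is $2ku$.
\end{itemize}
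We first show that, with hindsight, all budgets can be met in expectation.

\begin{lem}
\label{lem:hindsight}
If $A$ is $(\rho,B)$-storable, then its packets can be assigned random plans with the following property. For every resource $r$ of level $j$ and every $j$-block, the expected number of packets injected in that block whose plans use $r$ is at most $b_r$.
\end{lem}
\begin{proof}
Fix a placement for every block, and let $y_j(p)$ be the position of $p$ in the placement for its $j$-block. For $j<k$, choose $Z_j(p)$ uniformly from $\{0,\dots,q^j-1\}$ and put $z_j(p)=\min\{y_j(p),Z_j(p)\}$. Put $z_k(p)=\abs p$. Then
\[
x_j(p)=\min_{i\ge j}z_i(p)\qquad(1\le j\le k)
\]
defines a plan, since $\abs p\le m\le q^k$.

For $j<k$ we have $x_j\le y_j$. So at most $uq^j+B\le(1+\eta)uq^j$ packets of a $j$-block use $\mathrm{link}(j,e)$. For $j=k$, every packet whose route contains $e$ either crosses $e$ under $y_k$ or is one of the at most $mB$ packets that $y_k$ leaves undelivered. A $k$-block thus has at most $uq^k+B+mB\le(1+\eta)uq^k$ such packets.

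If $p$ uses $\mathrm{stop}(j,e)$, then it occupies $e$ at position $z_i(p)$ for some $j\le i<k$. Fix $i$, and consider the $i$-block that contains the given $j$-block. At most $B$ of its packets occupy $e$ at position $y_i(p)$. Any other packet occupies $e$ at position $z_i(p)$ only if it crosses $e$ under $y_i$ and $Z_i(p)$ takes one particular value. The expected number of these is at most $(uq^i+B)/q^i\le u+B$. Summing over $i$ gives at most $k(u+2B)\le2ku$.
\end{proof}

\subsection{Choosing Plans Online}

The protocol keeps a counter $C_r$ for each resource, and resets all counters to $0$ at the start of each $k$-window. It handles packets one at a time as they are injected.
\begin{enumerate}
\item Give the packet a plan that minimizes $\sum_r\exp(\eta C_r)/b_r$, where the sum is over the resources that the plan uses. Add $1/b_r$ to $C_r$ for each of these resources.
\item At the end of each $j$-block, replace $C_r$ by $\max\{0,C_r-(1+4\eta)\}$ for every resource $r$ of level $j$.
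\end{enumerate}
A minimizing plan can be found by dynamic programming over the pairs $(j,x_j)$.

\begin{lem}
\label{lem:counters}
If $A$ is $(\rho,B)$-storable, then no counter ever exceeds $\eta K$.
\end{lem}
\begin{proof}
Fix a $k$-window and let $\Phi=\sum_r\exp(\eta C_r)$. Consider the pairs $(r,T)$ in which $T$ is a block of this window with the same level as $r$. Their number $N$ is at most $2km\cdot Kq^k\le2Km^4$. Let $M_{r,T}$ be the value of $\exp(\eta C_r)$ at the end of $T$, just before step~2. This is its largest value during $T$. Put $M=\sum_{r,T}M_{r,T}$.

We have $\exp(\eta/b_r)-1\le\eta(1+\eta)/b_r$. Hence planning a packet increases $\Phi$ by at most $\eta(1+\eta)$ times the cost of the chosen plan. That cost is at most the expected current cost of the packet's plan from Lemma~\ref{lem:hindsight}. Summed over all packets, these expected costs are at most $\sum_{r,T}b_r\cdot M_{r,T}/b_r=M$. So step~1 increases $\Phi$ by at most $(\eta+\eta^2)M$ in total.

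Put $\theta=1-\exp(-\eta(1+4\eta))$. From $1-\exp(-x)\ge x-x^2/2$ and $\eta\le1/20$ we get $\eta+3\eta^2\le\theta\le1$. Step~2 replaces $M_{r,T}$ by $\max\{1,(1-\theta)M_{r,T}\}$, which is a decrease of at least $\theta(M_{r,T}-1)$. Since $\Phi$ never falls below its initial value,
\[
\theta(M-N)\le(\eta+\eta^2)M.
\]
It follows that $M\le N/\eta^2$. Every counter is therefore at most $\eta^{-1}\ln(N/\eta^2)$, which is at most $\eta K$ by~(\ref{eqn:K}).
\end{proof}

\subsection{Executing the Plans}

\begin{lem}
\label{lem:execute}
For any adversary, and for as long as no counter exceeds $\eta K$, the plans can be executed online with space $O(k^2qKu)$. Each packet is delivered within $3\tau_k$ frames, and every edge has capacity for one additional packet in every frame.
\end{lem}
\begin{proof}
During a $j$-window, a counter of level $j$ is decreased by at most $(1+4\eta)K$ in total. It is therefore increased by at most $(1+5\eta)K$. Thus for every resource $r$ of level $j$,
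\begin{equation}
\label{eqn:window}
\text{at most $(1+5\eta)Kb_r$ packets injected in any one $j$-window use $r$.}
\end{equation}

\emph{The schedule.} Measure time in frames. Put $D_0=0$ and $D_j=\tau_1+\dots+\tau_j\le2\tau_j$. The \dft{run} of the $j$-window $[t-\tau_j,t)$ is the interval $[t+D_{j-1},t+D_j)$. During this run, the packets injected in the window travel their $j$th legs. Their plans are known when the run starts. Their previous legs are complete, because their $(j-1)$-windows end no later than $t$. Runs of the same level are disjoint.

Within a run, give each packet an independent uniform delay in $\{0,\dots,(K-1)q^j-1\}$, after which it crosses one edge of its leg per frame. A leg has at most $q^j$ edges, so it is completed within the run. By~(\ref{eqn:window}), the expected number of these packets that cross a given edge in a given frame is at most
\[
\frac{(1+5\eta)K(1+\eta)uq^j}{(K-1)q^j}\le(1+5\eta)(1+\eta)^2u\le(1+8\eta)u.
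\]
By the Chernoff bound, the number exceeds $(1+10\eta)u\ge(1+\eta)(1+8\eta)u$ with probability at most $\exp(-\eta^2u/3)$. There are at most $Km^3$ pairs of an edge and a frame in the run. By $u\ge K$ and~(\ref{eqn:K}), some choice of delays keeps all these numbers at most $(1+10\eta)u$. The protocol uses such a choice, which it can find deterministically by pessimistic estimators~\cite{Rag}.

Over all levels, at most $(1+10\eta)ku$ packets are scheduled on an edge in one frame, and they are all in its buffer when the frame begins. The capacity of the edge in a frame is at least $sF-1\ge(1+20\eta)ku-1\ge(1+10\eta)ku+1$. So the schedule is feasible, with room for one more packet.

\emph{The load.} Fix a round and a buffer $e$. For a packet $p$ in $e$, let $j$ be the lowest level whose run for $p$ has not ended. The position of $p$ lies between $x_{j-1}$ and $x_j$, and $p$ was injected within the last $\tau_j+D_j\le3\tau_j$ frames. One of three cases holds.
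\begin{enumerate}
\item The position lies strictly between $x_{j-1}$ and $x_j$. Then $p$ crosses $e$ in this frame or the next. There are $O(ku)$ such packets.
\item The position is $x_i$, where $i\in\{j-1,j\}$ and $1\le i<k$. Then $p$ uses $\mathrm{stop}(i,e)$ and was injected within the last $3\tau_{i+1}$ frames. These frames meet at most $3q+1$ $i$-windows. By~(\ref{eqn:window}) there are $O(qKku)$ such packets for each $i$.
\item We have $j=1$ and the position is $0$. Then $p$ uses $\mathrm{link}(1,e)$ or $\mathrm{stop}(1,e)$, and was injected in one of the last four $1$-windows. By~(\ref{eqn:window}) there are $O(K(q+k)u)$ such packets.
\end{enumerate}
The total is $O(k^2qKu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
If $B$ is known, the theorem follows from Lemmas~\ref{lem:counters} and~\ref{lem:execute}. Otherwise, start with the guess $B'=K$. Whenever planning a packet would raise a counter above $\eta K$, \emph{retire} all undelivered packets that already have plans, leaving them where they are. Then double $B'$ and restart the protocol from the current round, beginning with the packets that have no plan yet.

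By Lemma~\ref{lem:counters}, no restart occurs once $B'\ge B$. By Lemma~\ref{lem:execute}, the packets planned under the guess $B'$ contribute $O(k^2qKB')$ to any load. These contributions form a geometric series with sum $O(k^2qK(B+K))$. Retired packets are delivered one after another using the spare capacity. Only one is in motion at a time, so this adds at most $1$ to any load.
\end{proof}

\subsection{Consequences}

Taking $\rho=1$ and applying Proposition~\ref{prop:storable}(1) gives our competitive bounds.

\begin{cor}
\label{cor:competitive}
For a fixed integer $k\ge1$ and a fixed speed $s>k$, every network has a deterministic $O(m^{1/k}\log^2m)$-competitive protocol. At speed $O(\log m/\log\log m)$, every network has a deterministic $O(\log^5m)$-competitive protocol.
\end{cor}

For the second statement, take $\varepsilon=1$ and $k=\ceil{\log_2m/\log_2\log_2m}$. Taking $s=1$ instead, and applying Propositions~\ref{prop:storable} and~\ref{prop:flows}, gives absolute bounds.

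\begin{cor}
\label{cor:aqt}
Fix an integer $k\ge1$ and a rate $\rho<1/k$. At unit speed, a deterministic centralized protocol achieves space $O(m^{1/k}(\sigma+B+\log m)\log m)$ against each of the following:
\begin{enumerate}
\item $(\rho,\sigma)$-bounded adversaries on any network (with $B=0$);
\item locally $(\rho,\sigma,B)$-bounded adversaries with arbitrary destinations on directed paths, directed cycles, and trees directed toward a root;
\item discretizations of flows with locally dependent rate $\rho$, global burst $\sigma$, and $\beta\le B$, on any network.
\end{enumerate}
\end{cor}

For fixed $\rho>1/(k+1)$ and constant burstiness, some adversaries on a path force space $\Omega(m^{1/k})$ even offline (\cite[Theorem~5.1]{MPR}, and~\cite{PR} for $k=1$). So the exponent in~(1) is optimal when $1/(k+1)<\rho<1/k$. On paths, the upper bound of~\cite{MPR} remains sharper: it has no logarithms, is additive in $\sigma$, and covers $\rho=1/k$.

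\begin{cor}
\label{cor:local}
If the network has undirected diameter $\Delta$, then a $d$-local protocol achieves the bound of Theorem~\ref{thm:ub} plus $O(\Delta/d)$.
\end{cor}
\begin{proof}
Every node can learn of every injection within $h=\ceil{\Delta/d}$ rounds. Hold each packet at its source for $h$ rounds, and let all nodes simulate the deterministic protocol on the delayed pattern. In a placement, a packet injected at $e$ either crosses $e$ or occupies it. So at most $\rho h+2B$ packets are being held in any buffer.
\end{proof}

\section{Lower Bounds on Buffer Size}
\label{sec:lb}

We now show that the exponent in Corollary~\ref{cor:competitive} cannot be improved at any speed below $k+1$.

\begin{thm}
\label{thm:lb}
Fix $s\ge1$ and let $k=\floor s$. For every integer $c\ge2$ there is an acyclic network with $O(c^k\log c)$ edges on which the following holds. For every integer $B\ge1$ there is a distribution over finite, locally $(1,0,B)$-bounded adversaries with $\OPT\le B$, against which every online protocol of speed $s$ has space greater than $cB$ with probability at least $1/2$.
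\end{thm}

\begin{rem}
The distribution does not depend on the protocol. It is therefore enough to treat deterministic protocols, and the result follows for randomized ones by fixing their coins. Solving for $c$ gives a competitive ratio of $\Omega((m/\log m)^{1/k})$.
\end{rem}

\subsection{Gates}
\label{sec:gates}

This subsection sets up a framework that we use again in Appendix~\ref{sec:large}. Let $k\ge1$ be an integer, let $0<\eta\le1/14$, and suppose that
\begin{equation}
\label{eqn:speed}
s\le(k+1)(1-7\eta).
\end{equation}
Packets belong to \dft{classes} $0,\dots,k$. We choose integers $\delta_1,\dots,\delta_{k+1}$, each dividing the next, and inject packets during the first $H=\delta_{k+1}$ rounds. An \dft{$i$-slot} is an interval $[a\delta_i,(a+1)\delta_i)$ with $a$ an integer. The $(i+1)$-slots are the \dft{sessions} of class $i$. A packet belongs to the session in which it is injected.

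A \dft{gate} is a chain of $\ell$ \dft{cells} followed by $k+1$ parallel \dft{exits}, one for each class. A cell consists of $k+2$ parallel edges: one \dft{shared} edge, and one \dft{bypass} for each class. A route through a gate takes, in each cell, either the shared edge or the bypass of its class, and then takes the exit of its class. The network contains a set $\Gamma$ of edge-disjoint gates. A \dft{passage} is a pair consisting of a packet and a gate on its route.

In every round, and for every gate, exactly one class-$0$ packet whose route contains that gate is injected. For $i\ge1$, the class-$i$ packets of one session that use a given gate are partitioned into \dft{batches}. Each batch is declared \dft{open} at that gate during certain $i$-slots of its session. At most one batch of each class is open at a gate at any time. The opening times will be random, but the batches have fixed, distinct names. Let $M\ge 2$ bound the number of names.

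Give each name $b$ a set $X_b\subseteq[\ell]$ so that, for any $h\le k+1$ distinct names,
\begin{equation}
\label{eqn:code}
\tfrac23\eta^h\ell\le\abs{X_{b_1}\cap\dots\cap X_{b_h}}\le\tfrac43\eta^h\ell.
\end{equation}
Such sets exist with $\ell=O(k\eta^{-k-1}\log M)$. Indeed, put each element in each set independently with probability $\eta$. By the Chernoff bound, each of the at most $(M+1)^{k+1}$ conditions fails with probability at most $2\exp(-\eta^{k+1}\ell/27)$. We fix the sets once and for all.

Let $Y_i(\gamma,t)$ be the intersection of the sets $X_b$ over the batches of classes greater than $i$ that are open at gate $\gamma$ in round $t$. An empty intersection is $[\ell]$. Then $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_k$, and $Y_i(\gamma,\cdot)$ is constant on each session of class $i$. A packet injected in round $t$ takes the shared edges of $\gamma$ in exactly the following cells:
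\[
Y_0(\gamma,t)\ \text{ if it has class $0$},\qquad
Y_i(\gamma,t)\setminus X_b\ \text{ if it has class $i\ge1$ and its batch at $\gamma$ is $b$.}
\]
While a class-$i$ batch $b$ is open, $Y_i\setminus X_b=Y_i\setminus Y_{i-1}$. This gives the first of two properties that we will use. The second is immediate from the definition.
\begin{description}
\item[(P1)] In any round, the new class-$0$ packet and one packet from each open batch have edge-disjoint paths through the gate.
\item[(P2)] The path of a packet through a gate depends on the opening times only through the set of batches that are open when the packet is injected.
\end{description}

A passage of class $i\ge1$ is \dft{timely} in an execution if the packet crosses the exit while its batch at that gate is open. The next lemma shows that a protocol with small buffers must make many timely passages. Let $m_i$ be the number of edges that lie in a gate or can be used by class~$i$.

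\begin{lem}
\label{lem:gates}
Fix a deterministic protocol of speed $s$ and a number $\Lambda\ge1$. Let $\mathcal E$ be the event that its space is at most $\Lambda$. Suppose that:
\begin{enumerate}
\item every session of class $i\ge1$ has at least $(1-\eta)\abs\Gamma\delta_{i+1}$ passages;
\item $\Lambda m_i\le\eta\delta_{i+1}$ for $0\le i\le k$;
\item in every session of class $i\ge1$, the number $Z$ of timely passages satisfies $\E[Z\mathbf 1_{\mathcal E}]\le\eta\abs\Gamma\delta_{i+1}$.
\end{enumerate}
Then $\Pr[\mathcal E]\le1/2$.
\end{lem}
\begin{proof}
Let $Z^*$ be the total number of timely passages. By~(3), $\E[Z^*\mathbf 1_{\mathcal E}]\le k\eta\abs\Gamma H$. By Markov's inequality, it suffices to show that $\mathcal E$ implies $Z^*>2k\eta\abs\Gamma H$. Suppose instead that $\mathcal E$ holds and $Z^*\le2k\eta\abs\Gamma H$.

There are at least $(k+1)(1-\eta)\abs\Gamma H$ passages. We discard three kinds.
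\begin{itemize}
\item Passages of packets that are not delivered by the end of their session. A class-$i$ session has at most $\Lambda m_i$ such packets, each with at most $\abs\Gamma$ passages. By~(2), we discard at most $(k+1)\eta\abs\Gamma H$ passages.
\item Other passages in which the packet does not cross all its edges of the gate within one $1$-slot. Such a packet is in a buffer of that gate at the end of one of the $H/\delta_1$ $1$-slots. We discard at most $\Lambda m_0H/\delta_1\le\eta H$ passages.
\item Timely passages.
\end{itemize}
At least $(k+1)(1-4\eta)\abs\Gamma H$ passages remain.

Fix a gate $\gamma$ and a $1$-slot $I$, and let $Y_0$ be the value of $Y_0(\gamma,\cdot)$ on $I$. It is nonempty by~(\ref{eqn:code}). Consider a remaining passage through $\gamma$ during $I$. The slot $I$ lies in the packet's session. If the packet has class $0$, it crosses the shared edge of every cell in $Y_0$. Otherwise it crosses the shared edge of every cell in $Y_0\setminus X_b$, where its batch $b$ is not open during $I$. In that case~(\ref{eqn:code}) gives $\abs{Y_0\cap X_b}\le2\eta\abs{Y_0}$.

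So each such passage crosses at least $(1-2\eta)\abs{Y_0}$ of these $\abs{Y_0}$ edges. During $I$, an edge carries at most $s\delta_1+1\le(s+\eta)\delta_1$ packets, since $\eta\delta_1\ge1$ by~(2). There are thus at most $(s+\eta)\delta_1/(1-2\eta)$ remaining passages through $\gamma$ during $I$. Summing over $\gamma$ and $I$ gives
\[
s+\eta\ge(k+1)(1-4\eta)(1-2\eta)>(k+1)(1-6\eta),
\]
which contradicts~(\ref{eqn:speed}).
\end{proof}

\subsection{Shuffling the Traffic}

We now construct traffic for which few passages can be timely. Each packet crosses many gates in succession, on decreasing time scales. When a batch opens, a random part of it will be needed at the next gates almost at once. A protocol that has waited for the opening cannot tell which part this is, and the packets in that part then fall behind.

Let $k=\floor s$ and $\eta=(k+1-s)/(7(k+1))$, so that~(\ref{eqn:speed}) holds. Define
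\[
r=\ceil{6(k+1)/\eta},\qquad w=\ceil{6(k+1)(r+1)/\eta},\qquad J=\ceil{3r/\eta},
\]
and $Q_j=(rw)^{J+1-j}$ for $1\le j\le J+1$. These numbers depend only on $s$. Put
\[
n=\ceil{5cJw^2/\eta},\qquad \delta_1=B\ceil{cm_0/\eta},\qquad\delta_{i+1}=(n+4)Q_1\delta_i,\qquad P_i=4wQ_1\delta_i/B.
\]

\emph{The network.} There are $J$ \dft{stages} in series. A stage consists of $w$ parallel \dft{lanes}, numbered $0,\dots,w-1$. A lane is a bundle of parallel \dft{storage edges} followed by a gate. In each lane, class $0$ has one storage edge and class $i\ge1$ has $P_i$ of them. Thus $\abs\Gamma=Jw$ and $m_0=Jw(k+2)(\ell+1)$. Every route takes one lane in each stage. For each $g$, class $0$ injects one packet per round that takes lane $g$ in all stages.

\emph{A session of class $i\ge1$.} Write $\delta=\delta_i$, and measure time in $i$-slots from the start of the session. The packets form a fixed hierarchy. A \dft{stage-$j$ row} is a set of $wQ_j\delta$ packets. For $j\le J$, it is split into $w$ \dft{stage-$j$ batches} of $Q_j\delta$ packets, one for each lane of stage $j$. Each of these batches is split into $r$ stage-$(j+1)$ rows. The session consists of $n$ stage-$1$ rows, which are injected at times $0,Q_1,\dots,(n-1)Q_1$. Number its packets in order of injection, breaking ties in a fixed way. Packet number $\nu$ uses storage edge $\nu\bmod P_i$ of its class in every lane it visits.

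Each row has a \dft{release time}, which its batches inherit. A stage-$1$ row is released when it is injected. A stage-$j$ batch $b$ with lane $g$ and release time $t_b$ is open during
\[
[\,t_b+gQ_{j+1},\ t_b+gQ_{j+1}+Q_j\,).
\]
Its $r$ rows are put in a uniformly random order, and the $a$th of them is released at time
\begin{equation}
\label{eqn:release}
t_b+(g+aw)Q_{j+1}\qquad(1\le a\le r).
\end{equation}
These orders are independent, and they are the only randomness in the construction.

We check that this fits the framework. The release times of the stage-$j$ rows are distinct multiples of $Q_j$. This follows by induction, because~(\ref{eqn:release}) equals $Q_{j+1}\big(w(rt_b/Q_j+a)+g\big)$, which determines $g$, $a$, and $t_b$. So batches at the same gate are open at disjoint times. Moreover, $b$ closes and all its rows are released before time $t_b+2Q_j$. Since $\sum_j2Q_j<4Q_1$, every batch closes less than $4Q_1$ slots after its packets are injected, and hence within the session.

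Class $i$ has $((n+4)Q_1)^{k-i}$ sessions, each with $O(n)$ batches. So $M=O(c^k)$ and $\ell=O(\log c)$. The network has $m_0+Jw\sum_{i=1}^kP_i=O(c^k\log c)$ edges, and does not depend on $B$.

\begin{lem}
\label{lem:offline}
For every choice of the orders, the adversary has $\OPT\le B$ and is locally $(1,0,B)$-bounded.
\end{lem}
\begin{proof}
First allow a packet to cross many edges in one round. Send each class-$0$ packet through the whole network when it is injected. While a batch is open, send one of its packets through its lane in each round, taking the rows in the chosen order. A row takes $wQ_{j+1}$ slots, so by~(\ref{eqn:release}) it reaches the next stage by its release time. By (P1), each edge is crossed at most once per round. Packets wait only in the buffers of storage edges.

The class-$i$ packets present in any round, for $i\ge1$, come from at most four consecutive stage-$1$ rows of one session. Their numbers lie in an interval of length $4wQ_1\delta_i=BP_i$. So at most $B$ of them have any given storage edge on their routes. In particular, at the end of an interval $T$, at most $B$ packets from each source are undelivered. All other packets injected during $T$ have crossed their whole routes during $T$. Hence $N_S^T(e)\le\abs T+B\abs S$.

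To obtain a legal execution, note that each edge $e$ is preceded by the same number $h(e)$ of edges on all routes through it. Postpone every crossing of $e$ by $h(e)$ rounds. Now a packet crosses at most one edge per round. The packets in buffer $e$ in round $t+h(e)$ are those that previously visited it in round $t$, and there are at most $B$ of them.
\end{proof}

\begin{lem}
\label{lem:timely}
For every deterministic online protocol of speed $s$, the expected number of timely passages in a session of class $i\ge1$ is at most $\eta\abs\Gamma\delta_{i+1}$.
\end{lem}
\begin{proof}
The session has $N=nwQ_1\delta$ packets. A packet \emph{clears} stage $j$ when it crosses an exit of that stage. An exit carries at most $(k+1)\delta$ packets per slot. Let $t_j(p)$ be the release time of the stage-$j$ row of $p$. Define three sets of packets:
\begin{itemize}
\item $R_j$, the \emph{ready} packets, which clear stage $j-1$ before time $t_j(p)$;
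\item $W_j\subseteq R_j$, the \emph{waiting} packets, which are ready but do not clear stage $j$ before time $t_j(p)$;
\item $F_j$, the \emph{fetched} packets, which clear stage $j-1$ during $[t_j(p),t_j(p)+2Q_j)$.
\end{itemize}
We let $R_1$ contain all packets and put $F_1=\emptyset$. For $j\ge2$, the $wQ_j\delta$ packets of a stage-$j$ row all use one exit of stage $j-1$, so at most $2(k+1)Q_j\delta$ of them are fetched. Therefore
\begin{equation}
\label{eqn:fetched}
\abs{F_j}\le2(k+1)N/w.
\end{equation}
A packet that clears stage $j$ before time $t_j(p)+2Q_j$ lies in $R_j\cup F_j$. It follows that $R_{j+1}\subseteq R_j\cup F_j$, and that every packet with a timely passage in stage $j$ lies in $W_j\cup F_j$.

Consider a stage-$j$ batch $b$ in lane $g$. Its first row is released at time $t_b'=t_b+(g+w)Q_{j+1}\le t_b+2Q_j/r$. Let $U_b$ be the set of packets in $b\cap W_j$ that do not clear stage $j$ before time $t_b'$. By the capacity of the exit,
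\begin{equation}
\label{eqn:stuck}
\abs{U_b}\ge\abs{b\cap W_j}-2(k+1)\abs b/r.
\end{equation}

Condition on all the random orders, in all classes, except the order of the rows of $b$. This fixes $t_b$. The remaining order affects only the opening times of later-stage batches contained in $b$, and none of these opens before $t_b'$. By (P2), all injections before $t_b'$ are fixed, and so is $U_b$. Hence the first row of $b$ contains $\abs{U_b}/r$ packets of $U_b$ in expectation. These packets have $t_{j+1}(p)=t_b'$, so they lie in $R_j\setminus R_{j+1}$.

Summing over the stage-$j$ batches and using~(\ref{eqn:fetched}) and~(\ref{eqn:stuck}), we obtain
\[
\E\abs{R_{j+1}}\le\E\abs{R_j}+\frac{2(k+1)N}{w}-\frac1r\left(\E\abs{W_j}-\frac{2(k+1)N}{r}\right).
\]
Now sum over $1\le j\le J$, and use $\abs{R_1}=N$ and $\abs{R_{J+1}}\ge0$. The expected number of timely passages is at most
\[
\sum_{j=1}^J\big(\E\abs{W_j}+\E\abs{F_j}\big)\le JN\left(\frac rJ+\frac{2(k+1)}r+\frac{2(k+1)(r+1)}w\right)\le\eta JN.
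\]
Finally, $JN=Jw\cdot nQ_1\delta\le\abs\Gamma\delta_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemma~\ref{lem:offline}, it remains to verify the hypotheses of Lemma~\ref{lem:gates} with $\Lambda=cB$. A session of class $i\ge1$ has $\abs\Gamma\delta_{i+1}\cdot n/(n+4)$ passages, and $n\ge4/\eta$. This gives~(1). Hypothesis~(2) holds for $i=0$ by the choice of $\delta_1$. For $i\ge1$ we have $m_0\le\delta_i/B$, so
\[
\Lambda m_i=cB(m_0+JwP_i)\le5cJw^2Q_1\delta_i\le\eta\delta_{i+1}.
\]
Hypothesis~(3) follows from Lemma~\ref{lem:timely}.
\end{proof}

\begin{rem}
Parallel edges are not essential. If every edge is subdivided, the proof of Lemma~\ref{lem:offline} is unchanged. A protocol with space $\Lambda$ on the subdivided network yields one with space $2\Lambda$ on the original network.
\end{rem}

\subsection{Local Protocols}

On single-destination trees, a local protocol is asymptotically as good as any centralized one against locally bursty adversaries with constant parameters~\cite{Ros}. With many destinations this fails, because a source cannot tell which of its packets are heading for a distant bottleneck.

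\begin{thm}
\label{thm:local}
For every $s\ge1$ and all integers $c,d\ge1$, there is an oriented tree with $O(sd^2c^5)$ edges and undirected diameter $8cd+2$ on which the following holds. There is a distribution over finite, locally $(1,0,1)$-bounded adversaries with $\OPT\le2$, against which every $d$-local protocol of speed $s$ has space greater than $c$ with probability at least $1/2$.
\end{thm}

For fixed $d$ and fixed $s>6$, this is a polynomial separation from Corollary~\ref{cor:competitive}.

\begin{proof}
Put $\lambda=4c$, $N=9cd\lambda$, and $R=\ceil{4sN\lambda}$. The tree has a hub, $R$ branches that lead into the hub, and $R\lambda$ \emph{outlets}, which are edges from the hub to distinct leaves. In a branch, $N$ source edges lead from distinct leaves to a common node, and a trunk of $d\lambda$ edges leads from that node to the hub. The tree has $O(RN)=O(sd^2c^5)$ edges and diameter $2d\lambda+2$.

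There are $N$ phases of $\lambda$ rounds. In phase $\nu$, source $\nu$ of every branch injects one packet per round. One of its $\lambda$ packets, chosen uniformly and independently, is \emph{hot}, and the others are \emph{cold}. All hot packets of a phase end at one outlet, and each cold packet of the phase ends at an outlet of its own. These $1+R(\lambda-1)$ distinct outlets are assigned uniformly at random, independently in each phase.

Cold packets injected in the same round have edge-disjoint routes, and each source injects one hot packet. So the adversary is locally $(1,0,1)$-bounded. An offline schedule forwards cold packets without delay. It keeps the hot packets at their sources until all cold packets are delivered, and then delivers them one at a time. Its space is at most $2$.

Now consider a $d$-local protocol, and fix its coins. Information travels at most $d+1\le2d$ hops per round, and leaves of different branches are at distance $2d\lambda+2$. So the contents of a source buffer at the end of its phase are determined by the earlier phases and by the sequence of outlets of its own packets. That sequence is independent of which packet is hot.

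Call a source \emph{lucky} if, at the end of its phase, it holds at most $c$ packets and one of them is hot. A source is lucky with probability at most $c/\lambda=1/4$. With probability at least $1/2$, therefore, at most $NR/2$ sources are lucky.

Suppose this happens and the space is at most $c$. Then at least $NR/2$ hot packets have left their sources by the end of phase $N$. They use at most $N$ outlets, so at most $N\cdot sN\lambda\le NR/4$ of them have been delivered. The trunks and outlets hold at most $cR(d\lambda+\lambda)<NR/4$ packets. This is a contradiction.
\end{proof}

\appendix

\section{Generalization to Large Speeds}
\label{sec:large}

The constant in Theorem~\ref{thm:lb} grows quickly with $s$. Here we give up the exact exponent in exchange for a bound that is uniform in $s$. The construction replaces the repeated shuffling by a long approach to a single gate.

\begin{thm}
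\label{thm:large}
There is an absolute constant $C$ such that, for every $s\ge1$ and every integer $c\ge2$, the following holds on some acyclic network with at most $c^{Cs}$ edges. There is a distribution over finite adversaries with $\OPT=1$, against which every online protocol of speed $s$ has space greater than $c$ with probability at least $1/2$.
\end{thm}
\begin{proof}
We use the framework of Section~\ref{sec:gates} with $\eta=1/14$, $k=\ceil{2s}$, $\Lambda=c$, and one gate. Then~(\ref{eqn:speed}) holds. Class $0$ is injected directly at the gate, so $m_0=(k+2)\ell+k+1$. Put
\[
r=(56c)^2,\qquad n=42c,\qquad\delta_1=14cm_0,\qquad\delta_{i+1}=(n+1)r\delta_i.
\]
Class $i\ge1$ has $r\delta_i$ source edges that enter a common node. A private path of $\delta_i-1$ edges leads from that node to the gate. All routes end after the gate.

Measure time in $i$-slots from the start of a class-$i$ session. At each time $t=0,r,\dots,(n-1)r$, inject one packet into every source edge of the class. Split this group into $r$ fixed batches of $\delta_i$ packets. Put the batches in an independent uniformly random order, and let the $a$th be open in slot $t+a$, for $1\le a\le r$.

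An offline schedule sends the $a$th batch during slot $t+a-1$, one packet per round. It never delays a packet that has left its source, and never delays class $0$. Each packet of class $i\ge1$ then enters the gate while its batch is open, and the sources are empty when the next group is injected. Two packets can meet in the gate only if they enter it in the same round, and (P1) excludes this. Hence $\OPT=1$.

We verify the hypotheses of Lemma~\ref{lem:gates}. Hypothesis~(1) holds because $n/(n+1)\ge1-\eta$. Hypothesis~(2) holds for $i=0$ by the choice of $\delta_1$. For $i\ge1$ it holds because $m_i\le3r\delta_i$ and $3c=\eta n$.

For~(3), fix a group injected at time $t$ and an index $a$. Let $U$ be the set of undelivered class-$i$ packets that have left their sources when slot $t+a$ begins. A class-$i$ route has more than $\delta_i$ edges, so only packets of $U$ can cross the class-$i$ exit in this slot. On the event $\mathcal E$ we have $\abs U\le c(\delta_i+m_0)\le2c\delta_i$.

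Condition on the first $a-1$ batches of this group and on the orders of all other groups in all classes. By (P2) this fixes $U$, while the $a$th batch is uniform among the remaining $r-a+1$. So this batch contributes at most $2c\delta_i/(r-a+1)$ to $\E[Z\mathbf 1_{\mathcal E}]$. The whole group contributes at most
\[
2c\delta_i(1+\ln r)\le4c\delta_i\sqrt r=\eta r\delta_i.
\]
Summing over the $n$ groups gives~(3), and Lemma~\ref{lem:gates} applies.

Finally, there are at most $k((n+1)r)^k=c^{O(k)}$ batches, so $\ell=c^{O(k)}$. The network has at most $3(k+1)r\delta_k=c^{O(k)}$ edges, where the constant in the exponent is absolute.
\end{proof}

\begin{cor}
The least speed at which every network with at most $m$ edges has a $(\log m)^{O(1)}$-competitive protocol is $\Theta(\log m/\log\log m)$. This holds for both deterministic and randomized centralized protocols.
\end{cor}
\begin{proof}
The upper bound is Corollary~\ref{cor:competitive}. By Theorem~\ref{thm:large}, the ratio at speed $s$ is at least $\frac12\floor{m^{1/(Cs)}}$. This is polylogarithmic only if $s=\Omega(\log m/\log\log m)$.
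\end{proof}

\end{document}
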